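# A direct proof that local search in limited memory influence diagrams is W[1]-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mauá and Cozman proved that it is W[1]-hard to decide whether a strategy for a limited memory influence diagram can be improved by changing at most $k$ policies, even in polytrees of bounded treewidth. Their proof relies on an earlier hardness theorem for local search in MAX SAT. We give a simpler proof that uses only the W[1]-hardness of Clique. It builds a chain-like diagram of treewidth two with $2k$ nodes, in which every state variable follows the same rule. A small modification makes the actions binary. As in the original proof, the cardinality of the state variables grows with the input.

*Keywords:* Influence diagrams; Local search; Parameterized complexity

## 1. Introduction

Limited memory influence diagrams (LIMIDs) model decision problems in which an agent may have to act without knowing earlier observations and decisions [6]. They are commonly solved by local search, which repeatedly looks for a better strategy that differs from the current one in at most $k$ policies. Mauá and Cozman [7, Theorem 2] showed that this step is not fixed-parameter tractable in $k$ unless FPT = W[1], even in polytree-shaped diagrams of bounded treewidth.

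Their argument, the only one we know of, has two layers. The first is Szeider's theorem that $k$-flip local search for MAX SAT is W[1]-hard [10]. This theorem needs a reduction of its own, and it supplies all the hardness of searching a neighborhood. The second layer encodes a formula as a LIMID by means of the clause-selector network of Park and Darwiche [9], which has antecedents in work of Papadimitriou and Tsitsiklis [8].

In this paper we replace both layers with one short reduction from Clique. It involves no formulas and no earlier result on local search or on LIMIDs. We use only $k$ action variables, so the neighborhood is the entire strategy space and distances between strategies play no role. Each action names a vertex. A chain of state variables holds one of the vertices named so far and compares it with the next one. Since the vertex being held is random, every non-adjacent pair is detected with positive probability.

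The ingredients have precedents. Bodlaender, Donselaar and Kwisthout [1] reduce Clique to inference in Bayesian networks with $k$ vertex-valued variables, but they add a variable for every pair, so their networks are not polytrees. Storing one vertex and comparing it with all later ones appears in a reduction from Clique to automata intersection by Chistikov and Rino [3], who use a separate automaton for each stored position. We select the stored vertex by coin tosses, in the manner of reservoir sampling [11], so that a single chain suffices. The chain shape is that of [7,9], and planting a slightly suboptimal initial solution is a standard device in hardness proofs for local search.

We fix notation in Section 2, and prove the theorem and two corollaries in Section 3.

## 2. Limited memory influence diagrams

A LIMID is a directed acyclic graph whose nodes are *state*, *action* and *value* variables. State and action variables have finite domains. Each state variable carries a table of probabilities conditional on its parents. Each value variable is childless and carries a table of utilities indexed by its parents. All entries are rational.

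A *policy* for an action variable chooses its value as a function of its parents, and a *strategy* $\delta$ consists of one policy per action variable. Given $\delta$, the joint distribution is obtained by generating the variables in topological order from their tables and policies. We write $E(U|\delta)$ for the expected total utility. Our diagrams have one value variable and parentless actions, so a strategy is just a tuple of values.

A LIMID is *polytree-shaped* if its graph becomes a tree when directions are ignored. Its *treewidth* is that of its moral graph, which is obtained by joining nodes with a common child and dropping directions. If no node of a polytree has more than two parents, the moral graph consists of edges and triangles glued at single nodes in a tree-like fashion. Its treewidth is then at most two.

## 3. The complexity of $k$-neighborhood local search

Two strategies are *$k$-neighbors* if their policies differ at no more than $k$ action variables. The problem studied in [7] is the following.

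> **$k$-Policy Improvement ($k$PI)**
> *Input:* A LIMID and a strategy $\delta$
> *Parameter:* A positive integer $k$
> *Question:* Does some $k$-neighbor $\delta'$ of $\delta$ satisfy $E(U|\delta')>E(U|\delta)$?

We reduce from the standard W[1]-complete problem.

> **Clique**
> *Input:* An undirected graph $G$, without loops, on the vertices $1,\dots,n$
> *Parameter:* A positive integer $k$
> *Question:* Does $G$ contain $k$ pairwise adjacent vertices?

Downey and Fellows [4] proved that Clique is W[1]-complete. Thus an algorithm for it with running time $f(k)\,n^{O(1)}$, for a computable $f$, would imply FPT = W[1]. This is the only outside result used in the next proof.

**Theorem 1.** *If FPT $\neq$ W[1], then for no computable function $f$ and constant $\alpha$ can $k$PI be solved in time $O(f(k)\,b^{\alpha})$, where $b$ is the bit length of the LIMID. This holds even for polytree-shaped LIMIDs of treewidth at most two, with parentless actions and a single value variable whose utilities lie in $[0,1]$.*

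```
           [D_2]     [D_3]             [D_k]
             |         |                 |
             v         v                 v
 [D_1] --> (S_2) --> (S_3) --> ... --> (S_k) --> <V>
```

**Fig. 1.** The LIMID in the proof of Theorem 1.

**Proof.** Let $(G,k)$ be an instance of Clique, where we may assume $2\le k\le n$. Add a vertex $0$ that is adjacent only to itself, and a symbol $\bot$ that is adjacent to nothing. Write $\sim$ for adjacency.

Take the diagram in Fig. 1, with actions $D_1,\dots,D_k$ ranging over $\{0,\dots,n\}$ and states $S_2,\dots,S_k$ ranging over $\{0,\dots,n,\bot\}$. Let $S_1$ be another name for $D_1$. For $i\ge2$, the table $P(S_i|S_{i-1},D_i)$ is given by the following rule, which uses an independent fair coin for each $i$:

$$
S_i=\begin{cases}
S_{i-1}\text{ on heads, }\ D_i\text{ on tails}, & \text{if } S_{i-1}\sim D_i,\\
\bot, & \text{otherwise.}
\end{cases}
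$$

The utility depends on $S_k$ alone:

$$
U(\bot)=0,\qquad U(0)=1-2^{-k},\qquad U(1)=\dots=U(n)=1 .
$$

The diagram is a polytree with at most two parents per node, so its treewidth is at most two. It has $O(kn^3)$ table entries and is built in polynomial time. Let $\delta=(0,\dots,0)$. Every strategy $\delta'=(d_1,\dots,d_k)$ is a $k$-neighbor of $\delta$, and there are two cases.

*Case 1: $d_i\not\sim d_j$ for some $i<j$.* With probability at least $2^{-(k-1)}$, coin $i$ shows tails (if $i>1$) and coins $i+1,\dots,j-1$ show heads. Then $S_{j-1}$ is $d_i$ or $\bot$, so $S_j=\dots=S_k=\bot$. Hence $E(U|\delta')\le 1-2^{-(k-1)}<1-2^{-k}$.

*Case 2: $d_i\sim d_j$ for all $i<j$.* By induction, $S_i\in\{d_1,\dots,d_i\}$ for every $i$. If some $d_i$ is $0$, then all of them are, so $\delta'=\delta$ and the expected utility is $1-2^{-k}$. Otherwise the $d_i$ form a $k$-clique of $G$ (they are distinct because $G$ has no loops), and the expected utility is $1$.

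So the strategies that improve on $\delta$ are exactly the ordered $k$-cliques of $G$. An $O(f(k)\,b^\alpha)$ algorithm for $k$PI would therefore solve Clique in time $f(k)\,n^{O(1)}$, giving FPT = W[1]. □

This establishes Theorem 2 of [7] in full. The diagrams constructed there also happen to have binary actions, although the statement does not require it. That restriction is easily recovered.

**Corollary 1.** *Theorem 1 remains true when, in addition, all action variables are binary.*

**Proof.** For each $i$, introduce binary actions $B_{i,1},\dots,B_{i,n}$ and deterministic state variables

$$
T_{i,1}=B_{i,1},\qquad T_{i,v}=\max\{T_{i,v-1},\;v\,B_{i,v}\}\quad(v=2,\dots,n).
$$

Put $T_{i,n}$ in the place of $D_i$. The result is a polytree of polynomial size with at most two parents per node. Every new strategy determines a tuple $(d_1,\dots,d_k)$ of values of the $T_{i,n}$, and has the same expected utility as that tuple. The all-zero strategy determines $\delta$. Any tuple is obtained from it with at most $k$ changes, by setting $B_{i,d_i}=1$ whenever $d_i\ne0$. Hence the all-zero strategy has an improving $k$-neighbor if and only if $G$ has a $k$-clique. □

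The small size of the reduction gives two further lower bounds. The second uses the theorem of Chen, Huang, Kanj and Xia [2] that, under the Exponential Time Hypothesis (ETH) [5], Clique cannot be solved in time $f(k)\,n^{o(k)}$ for any computable $f$.

**Corollary 2.** *On the class of diagrams described in Theorem 1:*

(i) *$k$PI is W[1]-hard even when the parameter is the total number of nodes;*

(ii) *under ETH, $k$PI cannot be solved in time $f(k)\,b^{o(k)}$ for any computable $f$.*

**Proof.** The diagram in Fig. 1 has $2k$ nodes, which gives (i). The reduction leaves $k$ unchanged and has $b=n^{O(1)}$, which gives (ii). □

## 4. Conclusion

We derived the W[1]-hardness of $k$-policy improvement in polytree-shaped LIMIDs of treewidth two directly from Clique. The argument uses one transition rule, one added vertex and a two-case check. It shows that the problem is already hard when the neighborhood contains every strategy, which is why no earlier theorem on local search is needed. Like the proof in [7], ours uses state variables whose cardinality grows with the input, and it makes no claim about diagrams in which all cardinalities are bounded.
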